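\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\tr}{\mathrm{T}}

\begin{document}

\title{Constrained Intermittent Attitude Tracking with Asymptotically Longest Actuator Rests for Inertia-Weighted Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how long the actuators of a rigid spacecraft can stay off during attitude tracking under rate and torque limits. The inertia is known and the state is measured. Let $U$ be the torque limit per axis, and let $F$ be the sum of the bounds on the disturbance and on the torque demanded by the target. Suppose that $F<U$ and that the bound on the target rate is below the rate limit. We construct composite triggered controllers that respect both limits and reach any prescribed accuracy $\varepsilon$ in finite time, from every initial attitude and every initial rate in an explicit ellipsoid. One of them, which updates the torque several times per activation, guarantees rests of length $(1-o(1))\sqrt{2\lambda_1\varepsilon(U-F)/(FU)}$ as $\varepsilon\to0$, where $\lambda_1$ is the least principal inertia. No deterministic causal controller has a larger leading constant if the error is weighted by the inertia, or if the minor principal axis is an actuator axis. With only one held torque per activation and the weighted error, we guarantee a time between activations that is asymptotically within a factor of four of the optimum. In that setting, for $F<U/17$, a self-tuning law asymptotically attains at least the fraction $1-17F/U$ of the best guaranteed mean spacing at the actual, unknown disturbance level.
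\end{abstract}

\begin{IEEEkeywords}
Attitude tracking; intermittent actuation; event-triggered control; inactive dwell time; performance limits
\end{IEEEkeywords}

\section{INTRODUCTION}

Spacecraft actuators tolerate a limited number of firings, and many payloads work best while the actuators are silent. An attitude controller is therefore judged both by its accuracy and by the quiet time that it leaves. The two goals conflict, since an unknown disturbance moves the spacecraft during every rest and a bounded torque needs time to undo that motion. This paper quantifies the conflict for attitude tracking with a rotation rate limit and input saturation.

Earlier intermittent designs either receive the on--off schedule in advance or generate it from the state. For a given schedule, Sukumar and Akella \cite{sukumar} stabilize the attitude with a persistence filter, and Arjun Ram and Akella \cite{ram} reduce the resulting torque peaks. Breeden, Zaccarian and Panagou \cite{breeden} give sufficient conditions for robust safety under a prescribed dwell time.

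For schedules generated from the state, Ong, Bahati and Ames \cite{ong} introduced a pair of triggers, one for switching on and one for switching off. They also stressed the value of a long inactive dwell time. Later work reduces the frequency of actuation through safety filters \cite{ongames} or learned deadlines \cite{ongmazo}. In attitude control, event triggers have also been used to lengthen the time between transmissions \cite{xie}, and to govern a reference so that torque and pointing constraints hold \cite{nakano}. In these last two settings the torque stays on between events.

Switching has been optimized directly when the disturbance is constant. Garulli, Giannitrapani and Leomanni \cite{garulli} construct limit cycles with few switchings for coupled double integrators, and \cite{leomanni} applies them to precision pointing. An unknown time-varying disturbance leads to a different, worst-case problem.

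The closest work is that of Lei, Meng, Wang, Wang and Sun \cite{lei}, which builds on \cite{leippc,ong}. It combines two triggers with backstepping, and its Theorem~1 asserts uniform ultimate boundedness (UUB) of the tracking error. That theorem assumes that the scalar part of the error quaternion never vanishes along the closed-loop motion. Its conclusion includes neither the rate limit nor a length for the rests, and it does not say how much torque is needed. To our knowledge, none of these works bounds the rest time of \emph{all} controllers under an unknown bounded disturbance.

We keep the plant and the constraints of \cite{lei} and design new controllers. The contributions are the following.

\textbf{1.} UUB is strengthened to prescribed accuracy after a finite time, with both constraints satisfied throughout and with explicit on and off times. Every initial attitude is allowed, and the initial rate may lie in an explicit ellipsoid. The only torque condition is $F<U$. For $F>U$, high accuracy cannot be guaranteed.

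\textbf{2.} We determine the longest guaranteed rest to leading order as $\varepsilon\to0$, for every $F<U$. The constant is exact for the inertia-weighted error. For the unweighted error it is exact up to an explicit factor, which equals one when the minor principal axis is an actuator axis.

\textbf{3.} For one held torque per activation, as in \cite{lei}, we give two laws and a limit that no such controller can exceed. For the weighted error and small $\varepsilon$, the first law is within a factor of four of this limit. The second needs $F/U$ small and adapts to the actual disturbance level.

\textit{Notations.} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $I$ is the $3\times3$ identity, and $a^\times b=a\times b$. Differential equations and bounds on measurable signals hold almost everywhere. The infimum of an empty set is $+\infty$.

\section{PROBLEM FORMULATION}

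\subsection{System Modeling}

Let $\omega_s$ and $\omega_d$ be the angular velocities of the spacecraft and the target, each in its own frame. Let $(q_{ev},q_{e0})$ be the error quaternion, $C_e$ the matrix that takes target coordinates to body coordinates, and $\omega_e=\omega_s-C_e\omega_d$. With control torque $u$ and disturbance $d$,
\begin{equation}\label{sys}
\dot q_{ev}=\tfrac12(q_{e0}I+q_{ev}^\times)\omega_e,\qquad
\dot q_{e0}=-\tfrac12q_{ev}^\tr\omega_e,\qquad
J\dot\omega_s=-\omega_s\times J\omega_s+u+d .
\end{equation}
The torque demanded by the target is $g=J\dot\omega_d+\omega_d\times J\omega_d$.

\begin{assumption}\label{a1}
$J$ is known, symmetric and positive definite, with eigenvalues $\lambda_1\le\lambda_2\le\lambda_3$. The attitudes and rates of the spacecraft and the target are measured continuously.
\end{assumption}

\begin{assumption}\label{a2}
$d$ is measurable and $\|d\|\le D$, with $D>0$ known.
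\end{assumption}

\begin{assumption}\label{a3}
$\omega_d$ is Lipschitz, $\|\omega_d\|\le\Omega_d$ and $\|g\|\le G$. The constants $G\ge0$ and $\Omega_d\in(0,\Omega_{\max})$ are known, where $\Omega_{\max}$ is the rate limit. The future motion of the target is unknown.
\end{assumption}

A disturbance and a target that satisfy these assumptions form an \emph{admissible input}. The input has \emph{level} $m$ on an interval if $\|d-g\|\le m$ there. Every admissible input has level $F=D+G$.

\subsection{Constraint Description}

At all times we require
\begin{equation}\label{cons}
\|\omega_s\|\le\Omega_{\max},\qquad |u_i|\le U\quad(i=1,2,3).
\end{equation}
The actuators switch at instants $t_1^\on<t_1^\off\le t_2^\on<\cdots$, with finitely many in each bounded interval. Each \emph{activation} $[t_k^\on,t_k^\off)$ lasts at most a given time $T_{\max}$, and $u=0$ outside the activations. The interval $[t_k^\off,t_{k+1}^\on)$ is a \emph{rest}, and $\Delta_k=t_{k+1}^\on-t_k^\on$ is a \emph{spacing}.

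A \emph{controller} is any deterministic causal rule that produces such instants and a measurable torque with $|u_i|\le U$. Causal means that two admissible inputs which agree on $[0,t]$ give the same torque and the same switching instants on $[0,t]$. A controller is \emph{single-pulse} if $u$ is constant on each activation.

\subsection{Control Objective}

Fix $\varepsilon>0$ and put $S=\lambda_1\varepsilon$. Consider the two error bounds
\begin{equation}\label{goal}
2\|q_{ev}(t)\|\le\varepsilon,\qquad\qquad 2\|Jq_{ev}(t)\|\le S .
\end{equation}
The second implies the first, and $2\|q_{ev}\|=2\sin(\phi/2)$ for the error angle $\phi$. A controller is \emph{$\varepsilon$-accurate} from a given spacecraft state if there is a time $t_s$ such that, for every admissible input, \eqref{cons} holds for all $t$ and the first bound holds for $t\ge t_s$. It is \emph{weighted $\varepsilon$-accurate} if the second bound also holds for $t\ge t_s$.

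The objective is an accurate controller whose rests or spacings are as long as possible. The answer is expressed through
\begin{equation}\label{scales}
\rho=\frac FU,\qquad T_m=\sqrt{\frac{2S}{m}},\qquad
R_m=\sqrt{\frac{2S}{m+m^2/(U-F)}} .
\end{equation}

\section{MAIN DESIGN}

The controller has two layers. The outer layer moves a virtual frame from the initial state of the spacecraft onto the target. The inner layer keeps the spacecraft in a thin tube around that frame. Such auxiliary references are familiar from reference governors \cite{nakano}, and invariant tubes go back to \cite{bertsekas}.

Let $(q_v,q_0)$ and $w$ be the attitude and the rate of the spacecraft relative to the virtual frame, with $(q_v,q_0)=(0,1)$ and $w=0$ at $t=0$. For an activation length $\tau>0$, define
\begin{equation}\label{vars}
x=2q_v,\qquad y=Jx,\qquad v=\dot y=J(q_0I+q_v^\times)w,\qquad s=y+\tfrac{\tau}{2}v .
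\end{equation}
Lemma~\ref{lem:red} will show that $\dot v=u+f$ for a lumped disturbance $f$. The inner layer is designed for $\|f\|\le\Phi$, where $\Phi\in(F,U)$ is a parameter. It comes in three versions, called Laws A, B and C.

\subsection{Composite Trigger Mechanism Design}

\subsubsection{The Turn-off Trigger}
Each law chooses its torque so that the correction is complete after the time $\tau$. Accordingly, $t_k^\off=t_k^\on+\tau$.

\subsubsection{The Turn-on Trigger}
Each law has a waiting time $h\ge\tau$ and a firing condition. The instant $t_1^\on$ is the first $t\ge0$ at which the condition holds, and $t_{k+1}^\on$ is the first such $t\ge t_k^\on+h$. An enforced wait is a standard device in event-triggered control \cite{dolk}.

\emph{Law A (fixed gain).} Choose $0<\tau\le h$ and $\kappa\in(0,1]$ with
\begin{equation}\label{parA}
\Phi h(h+\tau)=2\kappa S,\qquad \Phi\,[h+\kappa(h+\tau)]\le\tau U .
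\end{equation}
Put $z=v+\kappa s/h$. The law fires when $\|s\|\ge S$ or $\|z\|\ge\tau U$.

\emph{Law B (self-tuning).} This law requires $\Phi\le U/12$. Put
\begin{equation}\label{parB}
\tau=3\Phi T_\Phi/U,\qquad h=2\tau,\qquad S_0=S-3\Phi\tau^2=(1-54\Phi^2/U^2)S .
\end{equation}
The law fires when $\|s\|\ge S_0$.

\emph{Law C (burst).} Choose $\mu\in(0,U-\Phi)$, $\kappa\in(0,1]$ and $\vartheta>0$ such that, with $S_1=\Phi\vartheta^2/\kappa$,
\begin{equation}\label{parC}
\Phi(1+2\kappa)\le U-\mu,\qquad 2S_1+\frac{(3\vartheta U)^2}{2\mu}<S .
\end{equation}
Put $h=\tau=4\sqrt{S/\mu}$. The law fires when the error plus a braking distance,
\[
E=\|y\|+\frac{\|v\|^2}{2\mu},
\]
is at least $S-S_1$.

\subsection{Control Law Derivation}

\subsubsection{The Virtual Frame}
Let $\omega_r$ be the rate of the virtual frame and $g_r=J\dot\omega_r+\omega_r\times J\omega_r$. Choose $\Omega_r\in(\Omega_d,\Omega_{\max})$ and $G_r\in(G,\Phi-D)$. Then choose $\nu\in(1,3/2]$ and $\beta>0$ with
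\begin{equation}\label{nub}
\nu\Omega_d\le\Omega_r,\qquad \nu^2G+\beta\lambda_3\Omega_d\le G_r .
\end{equation}
The frame starts with the attitude and the rate of the spacecraft and moves in three stages.
\begin{enumerate}
\item It is brought to rest by $g_r=-G_rJ\omega_r/\|J\omega_r\|$, the detumbling law of \cite{athans}.
\item It makes a rest-to-rest turn about a fixed axis, through at most $\pi$, to the initial attitude of the target. The angular acceleration is $\alpha=\min\{G_r/(3\lambda_3),\Omega_r^2/\pi\}$ in the first half of the turn and $-\alpha$ in the second. Let $t_a$ be the arrival time.
\item At time $t\ge t_a$ it takes the attitude that the target had at time $\sigma(t)$, where $\sigma(t_a)=0$. The speed $\dot\sigma$ rises from $0$ to $\nu$ with slope $\beta$, and stays at $\nu$ for the time
\[
t_b=\frac{1}{\nu-1}\Big[t_a+\frac{1-2(\nu-1)^2}{2\beta}\Big].
\]
It then falls to $1$ with slope $-\beta$ and stays there. This stage uses dynamic time scaling \cite{hollerbach}.
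\end{enumerate}
The permitted initial rates are described by the quadratic form
\begin{equation}\label{W}
W(\omega)=\frac{(\lambda_1+\lambda_3)\,\omega^\tr J\omega-\|J\omega\|^2}{\lambda_1\lambda_3}
=\|\omega\|^2+\frac{(\lambda_2-\lambda_1)(\lambda_3-\lambda_2)}{\lambda_1\lambda_3}\,\omega_{\rm mid}^2 .
\end{equation}
Here $\omega_{\rm mid}$ is the component of $\omega$ along the intermediate principal axis. For an axisymmetric body, $W(\omega)=\|\omega\|^2$.

\subsubsection{The Actual Torque}
A subscript $k$ denotes the value at $t_k^\on$. During the $k$th activation, Law A holds the torque $u=-z_k/\tau$. Law B holds
\begin{equation}\label{lawB}
u=-\frac1\tau\Big(v_k+b_k\frac{s_k}{\|s_k\|}\Big),
\end{equation}
where the return speed $b_k$ is updated from the observed spacings by
\begin{equation}\label{upd}
b_1=\sqrt{\frac{\Phi S_0}{2}},\qquad
b_{k+1}=\max\bigg\{\sqrt{\frac{S_0b_k}{\Delta_k+4\tau}},\ \frac{\|s_{k+1}\|-S_0}{h}\bigg\}.
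\end{equation}

Law C plans a path $p(t)$ with $p=y_k$ and $\dot p=v_k$ at $t_k^\on$. The path brakes to rest along a straight line with deceleration $\mu$. It then makes a straight rest-to-rest move to the origin with accelerations $\pm\mu$, and stays there. The torque is $u=\ddot p+u'$. The correction $u'$ is Law A applied to the deviation $(y-p,v-\dot p)$, restarted at $t_k^\on$, with $(\tau,h,S,U)$ replaced by $(\vartheta,\vartheta,S_1,U-\mu)$. By \eqref{parC}, these values satisfy \eqref{parA}.

Thus Laws A and B are single-pulse, while Law C applies a piecewise constant torque during each activation.

\section{STABILITY ANALYSIS}

\subsection{Main Theorems}

\begin{theorem}\label{T1}
Let Assumptions \ref{a1}--\ref{a3} hold with $F<U$. Fix $\Omega_r\in(\Omega_d,\Omega_{\max})$ and $\eta\in(0,1)$. There are $\varepsilon_0,t_s,K>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, the parameters of Laws A and C, and of Law B if $\rho<1/12$, can be chosen to have the following properties. They hold for every initial attitude, every initial rate with $W(\omega_s(0))\le\Omega_r^2$, every admissible input and every $m\in[\eta F,F]$.
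\begin{enumerate}
\item[(a)] Under each law, \eqref{cons} holds for all $t\ge0$ and the command never saturates. Each activation lasts $\tau\le\min\{T_{\max},K\sqrt\varepsilon\}$, and the torque changes finitely often in bounded intervals. For $t\ge t_s$, both bounds in \eqref{goal} hold and $\|\omega_e\|\le K\sqrt\varepsilon$.
\item[(b)] Under Law A, every rest lasts at least $h-\tau>0$, and every spacing satisfies
\[
\Delta_k\ge\frac{(1-\eta)R_F}{\sqrt{\max\{1+\rho,\,4\rho\}}}.
\]
\item[(c)] Under Law B, every rest lasts at least $\tau$. If the input has level $m$ from some time on, then
\[
\liminf_{k\to\infty}\frac{t_k^\on}{k}\ge\Big(\sqrt{1-54\rho^2}-12\rho\sqrt{m/F}-\eta\Big)T_m\ge(1-17\rho-\eta)T_m .
\]
\item[(d)] Under Law C, every rest lasts at least $(1-\eta)R_F$. A rest that begins after $t_s$, and during which the input has level $m$, lasts at least $(1-\eta)R_m$.
\end{enumerate}
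\end{theorem}

The second theorem limits what any controller can achieve. With $e_1,e_2,e_3$ the actuator axes, put
\[
\Lambda_1=\sqrt{\min_i\|Je_i\|/\lambda_1},\qquad \Lambda_2=\sqrt{\lambda_2/\lambda_1}.
\]

\begin{theorem}\label{T2}
Let Assumptions \ref{a1}--\ref{a3} hold. If $F>U$, no controller is $\varepsilon$-accurate once $\varepsilon$ is small enough. If $F<U$ and $\eta\in(0,1)$, there is $\varepsilon_1>0$ such that the following holds for every $\varepsilon\in(0,\varepsilon_1]$, every $\varepsilon$-accurate controller and every $m\in[\eta F,F]$.
\begin{enumerate}
\item[(a)] For some admissible input of level $m$, a rest that begins after $t_s$ lasts at most $(1+\eta)\Lambda_1R_m$.
\item[(b)] If the controller is single-pulse, then for some admissible input of level $m$, a spacing that begins after $t_s$ is at most $(1+\eta)\min\{2\Lambda_1R_m,\Lambda_2T_m\}$.
\item[(c)] If $m\le D$, the inputs in (a) and (b) can be chosen with a stationary target, and so that there are infinitely many activations and the respective bound holds for all large $k$.
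\end{enumerate}
For a weighted $\varepsilon$-accurate controller, $\Lambda_1$ and $\Lambda_2$ can be replaced by $1$.
\end{theorem}

\begin{proof}
Theorem~\ref{T1} is proved in parts A--F of the Appendix, and Theorem~\ref{T2} in part G.
\end{proof}

\subsection{Further Discussion on the Rest Time}

The \emph{guaranteed rest} of a controller is the infimum of its rest lengths over all admissible inputs. The guaranteed spacing is defined in the same way.

\begin{corollary}\label{cor}
Let Assumptions \ref{a1}--\ref{a3} hold with $F<U$, and fix an initial state with $W(\omega_s(0))<\Omega_{\max}^2$. As $\varepsilon\to0$, the supremum of the guaranteed rest over all weighted $\varepsilon$-accurate controllers is
\begin{equation}\label{law}
(1+o(1))\sqrt{\frac{2\lambda_1\varepsilon\,(U-F)}{FU}} .
\end{equation}
Over all $\varepsilon$-accurate controllers, the supremum lies between \eqref{law} and $\Lambda_1$ times \eqref{law}.
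\end{corollary}
\begin{proof}
The square root is $R_F$. Combine Theorem~\ref{T1}(d) with Theorem~\ref{T2}(a) for $m=F$, and let $\eta\to0$.
\end{proof}

For the weighted error, the two theorems give three further comparisons, each up to the arbitrarily small tolerance $\eta$.

First, Law C is optimal at all levels $m\in[\eta F,F]$ at once, although it does not know $m$. In the denominator of $R_m$, the term $m$ is the drift during the rest. The term $m^2/(U-F)$ is the reserve needed to brake if the input then jumps to its worst value.

Second, no single-pulse controller has a guaranteed spacing four times that of Law A, however small the margin $U-F$ is. For $\rho\le1/3$ the factor improves to $\sqrt{(1+\rho)/(1-\rho)}$.

Third, for $m\le D$ no single-pulse controller can guarantee a mean spacing above $T_m$ at level $m$. Law B attains at least the fraction $1-17\rho$ of this value, again without knowing $m$.

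These gains have a price. As $\eta\to0$ we take $G_r$ close to $G$, so the acquisition time $t_s$ grows. The target motion must also be stored until the virtual frame has caught up with it.

\section{NUMERICAL EXAMPLE AND ANALYSIS}

This section evaluates the proved bounds for the scenario of \cite{lei}. No simulation is involved.

\subsection{Scenario}

In SI units, $U=0.05$, $T_{\max}=10$, $\Omega_{\max}=\pi/60$ and $\omega_s(0)=0$. The inertia has diagonal $(2.8,2.6,1.9)$ and off-diagonal entries $J_{12}=0.002$, $J_{13}=0.0076$, $J_{23}=0.01$. Gershgorin's theorem gives $\lambda_1\ge1.88$ and $\lambda_3\le2.81$, so $\Lambda_1<1.01$. The disturbance and the target of \cite{lei} are admissible with $D=1.7\times10^{-3}$, $G=3\times10^{-4}$ and $\Omega_d=0.0075$. Hence $\rho=0.04$.

\subsection{A Certified Design}

Take Law A with $\Phi=0.01$, $\kappa=1$, $h=0.5$, $\tau=0.25$, $G_r=0.002$ and $\Omega_r=0.025$. Then \eqref{parA} holds with $S=1.875\times10^{-3}$, so $\varepsilon\le10^{-3}$. The constants of Proposition~\ref{prop} satisfy $L_1\le0.243$, $L_2\le0.221$ and $\bar w\le0.0266<\Omega_{\max}-\Omega_r$. Moreover,
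\[
L_1\varepsilon+L_2\bar w<0.0062<0.0063=\Phi-D-G_r .
\]
The proposition therefore applies. From every attitude and for every admissible input, both constraints hold, each pulse is followed by a rest at least as long, and the final error is below $0.06^\circ$.

\subsection{Comparison with the Limits}

The simulation in \cite{lei} reports an accuracy of about $0.5^\circ$. At this accuracy, the leading term of the optimal rest is $3.99$~s at level $F$ and about $12.8$~s at level $F/10$. The leading term of the spacing of Law A is $3.91$~s, against the weighted limit $T_F=4.07$~s. These are values of asymptotic formulas only. The sufficient conditions of Proposition~\ref{prop} are too conservative to certify them at this $\varepsilon$.

\section{CONCLUSION}

For a spacecraft with known inertia, measured state and $F<U$, intermittent control achieves any prescribed tracking accuracy under hard rate and torque limits. This holds from every attitude and from an explicit ellipsoid of initial rates. For the inertia-weighted error, the longest guaranteed rest is given to leading order by \eqref{law}, and single pulses come within a factor of four of their best guaranteed spacing. Two constants remain undetermined: the single-pulse constant at a fixed ratio $F/U$, and the unweighted constant when $\Lambda_1>1$.

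\section{APPENDIX: Proofs of Theorems 1 and 2}

\subsection{Reduction to a Double Integrator}

Put $\chi=\lambda_3/\lambda_1$, $\bar U=\max\{U,F\}$ and
\[
L_1=\chi\big(3\bar U+\tfrac32\lambda_3\Omega_{\max}^2\big),\qquad L_2=\chi\lambda_3\Omega_{\max}.
\]

\begin{lemma}\label{lem:red}
Define \eqref{vars} relative to any frame with rate $\omega_r$ and demanded torque $g_r$. Suppose that $q_0>0$, $\|x\|\le1$, $\|\omega_s\|,\|\omega_r\|\le\Omega_{\max}$, $|u_i|\le U$ and $\|d\|+\|g_r\|\le\bar U$. Then
\begin{equation}\label{red}
\ddot y=u+d-g_r+n,\qquad \|n\|\le L_1\|x\|+L_2\|w\|,\qquad \|w\|\le\tfrac{2}{\sqrt3}\|\dot x\| .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Omega=\Omega_{\max}$ and $M=q_0I+q_v^\times$. Differentiating the quaternion kinematics gives
\[
\dot x=Mw,\qquad \ddot x=M\dot w-\tfrac14\|w\|^2x .
\]
The singular values of $M$ are $1$, $1$ and $q_0\ge\sqrt3/2$, which proves the last inequality in \eqref{red}. Also $\|M-I\|^2=2(1-q_0)\le\|x\|^2/2$. The relative attitude matrix $C$ satisfies $\|C-I\|=\|x\|$, $\dot C=-w^\times C$ and $w=\omega_s-C\omega_r$.

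Let $N(a)=a\times Ja$. Replacing $J$ by $J-\frac12(\lambda_1+\lambda_3)I$ does not change $N$. Hence, for $\|a\|,\|b\|\le\Omega$,
\[
\|N(a)\|\le\tfrac12(\lambda_3-\lambda_1)\Omega^2,\qquad \|N(a)-N(b)\|\le(\lambda_3-\lambda_1)\Omega\|a-b\| .
\]
By \eqref{sys}, $\dot w=J^{-1}(u+d-g_r)+\psi$, where
\[
\psi=J^{-1}[N(\omega_r)-N(\omega_s)]+w\times C\omega_r+(I-C)J^{-1}[g_r-N(\omega_r)] .
\]
Since $\|\omega_s-\omega_r\|\le\|w\|+\Omega\|x\|$, we obtain
\[
\|\psi\|\le\chi\Omega\|w\|+\big[\bar U/\lambda_1+\tfrac32(\chi-1)\Omega^2\big]\|x\| .
\]
Finally,
\[
n=J\big[(M-I)J^{-1}(u+d-g_r)+M\psi-\tfrac14\|w\|^2x\big].
\]
The bound on $n$ follows from $\|u+d-g_r\|\le(1+\sqrt3)\bar U$, $\|w\|\le2\Omega$ and $(1+\sqrt3)/\sqrt2<2$.
\end{proof}

\subsection{Admissibility of the Virtual Frame}

\begin{lemma}\label{lem:frame}
If $W(\omega_s(0))\le\Omega_r^2$, then $\|\omega_r\|\le\Omega_r$ and $\|g_r\|\le G_r$ at all times. The virtual frame coincides with the target after a time $t_s$ that depends only on $\lambda_3,\Omega_r,G_r,\nu,\beta$.
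\end{lemma}

\begin{proof}
The gyroscopic term changes neither $\omega_r^\tr J\omega_r$ nor $\|J\omega_r\|$. In stage 1, therefore, $\|J\omega_r\|$ decreases at the rate $G_r$, and $\dot W=-2G_rW/\|J\omega_r\|\le0$. Thus $\|\omega_r\|^2\le W(\omega_r)\le\Omega_r^2$, and the stage lasts at most $\lambda_3\Omega_r/G_r$.

Stage 2 lasts at most $2\sqrt{\pi/\alpha}$. In it, $\|\omega_r\|^2\le\pi\alpha\le\Omega_r^2$ and $\|g_r\|\le\lambda_3\alpha(1+\pi/2)\le G_r$.

In stage 3, $\omega_r=\dot\sigma\,\omega_d(\sigma)$ and $g_r=\dot\sigma^2g(\sigma)+\ddot\sigma J\omega_d(\sigma)$, so \eqref{nub} gives both bounds. At the end of the second ramp, the lag $t-\sigma(t)$ equals
\[
t_a+\frac{1-(\nu-1)^2}{2\beta}-(\nu-1)t_b-\frac{(\nu-1)^2}{2\beta}=0 .
\]
The lag first increases and then decreases, so it is never negative and only past values of the target are used. The rate $\omega_r$ is continuous between the stages, and all durations are bounded in terms of the listed constants.
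\end{proof}

\subsection{Boundedness over One On--Off Cycle}

Parts C and D concern the unsaturated system
\begin{equation}\label{DI}
\dot y=v,\qquad\dot v=u+f,\qquad\|f\|\le\Phi .
\end{equation}

\begin{lemma}\label{lem:cycle}
Let $0<\tau\le h$, $\kappa\in[0,1]$ and $B=\Phi h(h+\tau)/2$. Measure time $r$ from $t_k^\on$. Apply $u=-(v_k+\kappa s_k/h)/\tau$ on $[0,\tau)$ and $u=0$ afterwards. Then, for $r\ge\tau$,
\begin{equation}\label{flow}
v(r)=-\frac{\kappa}{h}s_k+\int_0^rf(r')\,dr',\qquad
s(r)=\Big(1-\frac{\kappa r}{h}\Big)s_k+\int_0^r\Big(r-r'+\frac\tau2\Big)f(r')\,dr' .
\end{equation}
Suppose also that $\|y_k\|,\|s_k\|\le S$ and $(1-\kappa)\|s_k\|\le S-B$. Then $\|s(h)\|\le S$, and $\|y\|\le S$ on $[0,h]$. After time $h$, the bound $\|y\|\le S$ persists as long as $\|s\|\le S$.
\end{lemma}

\begin{proof}
Direct integration gives \eqref{flow}, and hence $\|s(h)\|\le S-B+B$. For $f=0$ the position on $[0,h]$ is
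\[
\gamma\,y_k+(1-\gamma-\theta)\,s_k+\theta\,(1-\kappa)s_k,
\]
where
\[
(\gamma,\theta)=\Big(\big(1-\tfrac r\tau\big)^2,\ \frac{r^2}{2\tau h}\Big)\quad(r\le\tau),\qquad
(\gamma,\theta)=\Big(0,\ \frac{r-\tau/2}{h}\Big)\quad(\tau\le r\le h).
\]
This is a convex combination, so its norm is at most $S-\theta B$. The disturbance adds at most $\Phi r^2/2$, and it remains to show that $\Phi r^2/2\le\theta B$.

For $r\le\tau$ this follows from $h+\tau\ge2\tau$. For $r=h$ it follows from $(h-\tau/2)(h+\tau)\ge h^2$. It then holds on $[\tau,h]$, because $\Phi r^2/2-\theta B$ is convex there.

For the last claim, note that $\frac\tau2\dot y=s-y$. Thus $y(r)$ is a weighted average of $y(h)$ and the values of $s$ on $[h,r]$.
\end{proof}

\subsection{The Three Laws on the Double Integrator}

\begin{lemma}\label{lem:laws}
Start \eqref{DI} at $y=v=0$. Under each law,
\begin{equation}\label{tube}
\|y\|\le S,\qquad\|u\|\le U,\qquad\|v\|\le3\tau U\qquad\text{for all }t\ge0,
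\end{equation}
and $u$ changes finitely often in bounded intervals. Let $0<m\le\Phi$. Under Law B, if $\|f\|\le m$ from some time on, then
\begin{equation}\label{meanB}
\liminf_{k\to\infty}t_k^\on/k\ge\sqrt{2S_0/m}-4\tau .
\end{equation}
Under Law C, a rest during which $\|f\|\le m$ is at least as long as the positive root $r$ of
\begin{equation}\label{restC}
S_1+3\vartheta Ur+\frac{mr^2}{2}+\frac{(3\vartheta U+mr)^2}{2\mu}=S-S_1 .
\end{equation}
\end{lemma}

\begin{proof}[Proof for Law A]
We show by induction that $\|y_k\|,\|s_k\|\le S$ and $\|z_k\|\le\tau U$. Up to $t_1^\on$, these bounds follow from the trigger and from $\frac\tau2\dot y=s-y$.

Assume them at $t_k^\on$. By \eqref{parA} we have $B=\kappa S$, so Lemma~\ref{lem:cycle} applies. By \eqref{flow},
\[
\|z(h)\|\le\frac{\kappa^2S}{h}+\Phi h+\frac{\kappa B}{h}=\Phi[h+\kappa(h+\tau)]\le\tau U .
\]
The three bounds therefore hold at $t_k^\on+h$. The trigger and the last claim of Lemma~\ref{lem:cycle} preserve them until $t_{k+1}^\on$. This proves $\|y\|\le S$ and $\|u\|\le U$.

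Next, $\kappa S/h\le\Phi h\le\tau U$. Hence $\|v\|\le2\tau U$ whenever $\|s\|\le S$ and $\|z\|\le\tau U$. On $[t_k^\on,t_k^\on+h]$, the velocity is within $\Phi h$ of the segment from $v_k$ to $-\kappa s_k/h$. So $\|v\|\le3\tau U$ throughout. Activations are at least $h$ apart, so the updates do not accumulate.
\end{proof}

\begin{proof}[Proof for Law B]
Put $o_k=\|s_k\|-S_0\ge0$ and $\bar b(m)=\sqrt{mS_0/2}$. Since $\Phi\le U/12$, we have $S_0\ge5S/8$ and $\tau\le T_\Phi/4$. Therefore
\begin{equation}\label{small}
3\tau\le\sqrt{2S_0/\Phi}=S_0/\bar b(\Phi).
\end{equation}

\textbf{1.} \emph{One step.} Suppose that
\begin{equation}\label{ind}
\|y_k\|\le S,\qquad o_k\le3m\tau^2,\qquad 0<b_k\le\bar b(\Phi),
\end{equation}
and that $\|f\|\le m$ on $[t_k^\on,t_{k+1}^\on]$. The pulse \eqref{lawB} is that of Lemma~\ref{lem:cycle} with $\kappa=b_kh/\|s_k\|$, and $\kappa\le1$ by \eqref{small}. Here $B=3\Phi\tau^2$, so $\|s_k\|\le S$. Since $b_kh\ge o_k$, we also have $(1-\kappa)\|s_k\|\le S_0=S-B$. The lemma and the trigger give $\|y\|\le S$ until $t_{k+1}^\on$.

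If $\Delta_k$ is finite, \eqref{flow} gives
\begin{equation}\label{hit}
S_0+o_{k+1}\le\big|\,\|s_k\|-b_k\Delta_k\big|+\tfrac12m\Delta_k(\Delta_k+\tau).
\end{equation}
If $\Delta_k>h$, then $o_{k+1}=0$ by continuity. If $\Delta_k=h$, then \eqref{hit} gives $o_{k+1}\le3m\tau^2$. In both cases the second entry of the maximum in \eqref{upd} is at most $3m\tau/2$, which is at most $\bar b(m)$ by \eqref{small}.

For the first entry there are two cases. If $b_k\Delta_k\le\|s_k\|$, then \eqref{hit} and $\Delta_k\ge2\tau$ give
\[
b_k\le\frac{o_k}{\Delta_k}+\frac m2(\Delta_k+\tau)\le\frac m2(\Delta_k+4\tau),
\]
so the first entry is at most $\bar b(m)$. Otherwise $\Delta_k>S_0/b_k$. Together,
\begin{equation}\label{contract}
b_{k+1}\le\max\Big\{\bar b(m),\ b_k\,(1+4\tau b_k/S_0)^{-1/2}\Big\}.
\end{equation}
Up to $t_1^\on$ we have $\|s\|\le S_0$ and hence $\|y\|\le S_0$, and $o_1=0$. Taking $m=\Phi$ therefore proves \eqref{ind} for all $k$ by induction, and $\|y\|\le S$ for all $t$.

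\textbf{2.} \emph{Torque and velocity.} We have $b_k\le\Phi T_\Phi/2$, and $\|v\|\le b_k+\Phi\tau$ at $t_k^\off$. Let $r_0=\sqrt2\,T_\Phi$. If the actuators have been off for at most $r_0$, then
\[
\|v\|\le\big(\tfrac12+\sqrt2\big)\Phi T_\Phi+\Phi\tau .
\]
If they have been off for longer, Taylor's formula on $[t-r_0,t]$ gives the smaller bound $\|v(t)\|\le2S/r_0+\Phi r_0/2=\sqrt2\,\Phi T_\Phi$. Consequently,
\[
\tau\|u\|\le\|v_k\|+b_k\le\big(1+\sqrt2+\tfrac14\big)\Phi T_\Phi\le3\Phi T_\Phi=\tau U .
\]
During a pulse, $\|v\|\le\max\{\|v_k\|,b_k\}+\Phi\tau\le2\tau U$. This proves \eqref{tube}. Activations are again at least $h$ apart.

\textbf{3.} \emph{Mean spacing.} We may assume that there are infinitely many activations. For all large $k$, the bound $\|f\|\le m$ holds on the cycles $k-1$ and $k$. Inequality \eqref{hit} for the cycle $k-1$ then gives $o_k\le3m\tau^2$, so \eqref{contract} holds.

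As long as $b_k>\bar b(m)$, the factor in \eqref{contract} is at most $(1+4\tau\bar b(m)/S_0)^{-1/2}<1$. Hence $b_k\le\bar b(m)$ for all $k\ge k_0$, for some $k_0$. Put $H_k=S_0/b_k$, so that $H_k\ge\sqrt{2S_0/m}$ for $k\ge k_0$. By \eqref{upd},
\[
\Delta_k+4\tau\ge\frac{H_{k+1}^2}{H_k}\ge H_{k+1}+(H_{k+1}-H_k).
\]
Summing from $k_0$ to $j-1$ gives
\[
t_j^\on-t_{k_0}^\on\ge(j-k_0)\big(\sqrt{2S_0/m}-4\tau\big)-H_{k_0},
\]
which proves \eqref{meanB}.
\end{proof}

\begin{proof}[Proof for Law C]
Suppose that $E=S-S_1$ at $t_k^\on$, as is the case for $k=1$. The planned path then satisfies $\|p\|\le S-S_1$ and $\|\dot p\|\le\sqrt{2\mu S}$. It comes to rest at the origin within the time $\sqrt{2S/\mu}+2\sqrt{S/\mu}\le\tau$.

The deviation $(y-p,v-\dot p)$ starts at zero and obeys \eqref{DI} with input $u'$. By the result for Law A,
\[
\|y-p\|\le S_1,\qquad\|v-\dot p\|\le3\vartheta U,\qquad\|u'\|\le U-\mu .
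\]
Since $3\vartheta U<\sqrt{2\mu S}$ by \eqref{parC}, we get $\|v\|\le2\sqrt{2\mu S}\le\tau U$. Thus \eqref{tube} holds during the activation, which contains finitely many updates.

At $t_k^\off$ we have $\|y\|\le S_1$ and $\|v\|\le3\vartheta U$, so $E<S-S_1$ by \eqref{parC}. During the rest, $E\le S-S_1$ implies \eqref{tube}. At $t_{k+1}^\on$ we again have $E=S-S_1$, which closes the induction. Finally, after a time $r$ of rest with $\|f\|\le m$, the quantity $E$ is at most the left side of \eqref{restC}, which increases with $r$.
\end{proof}

\subsection{The Spacecraft on the Whole Time Domain}

\begin{proposition}\label{prop}
Let $W(\omega_s(0))\le\Omega_r^2$, use any of the three laws, and put $\bar w=4\tau U/\lambda_1$. Suppose that
\begin{equation}\label{check}
\varepsilon<1,\qquad\tau\le T_{\max},\qquad\bar w\le\Omega_{\max}-\Omega_r,\qquad L_1\varepsilon+L_2\bar w<\Phi-D-G_r .
\end{equation}
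Then, for every admissible input, $(y,v)$ obeys \eqref{DI} and the command never saturates. For all $t$, the bounds \eqref{cons}, \eqref{tube} and $\|w\|\le\bar w$ hold. After the time $t_s$ of Lemma~\ref{lem:frame}, both bounds in \eqref{goal} hold, $\|\omega_e\|\le\bar w$, and an input of level $m$ gives $\|f\|\le m+\Phi-F$.
\end{proposition}

\begin{proof}
Choose $\varepsilon'\in(\varepsilon,1)$ such that the last inequality in \eqref{check} remains true with $\varepsilon'$. Let $[0,\bar t)$ be the largest interval on which the closed loop is defined, $\|x\|<\varepsilon'$ and $\|w\|<\bar w$.

On this interval $q_0>0$ and $\|\omega_s\|\le\Omega_r+\bar w\le\Omega_{\max}$. The actuators enforce $|u_i|\le U$ whatever the command is. By Lemmas \ref{lem:red} and \ref{lem:frame}, the signal $f=d-g_r+n$ satisfies $\|f\|\le\Phi$ there.

Extend $f$ by zero beyond $\bar t$ and use it in the unsaturated closed loop \eqref{DI}. By Lemma~\ref{lem:laws}, the commands of that loop have norm at most $U$ and its updates do not accumulate. By induction over the updates, it coincides with the actual motion on $[0,\bar t)$. Therefore
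\[
\|x\|\le S/\lambda_1=\varepsilon<\varepsilon',\qquad\|w\|\le2\sqrt3\,\tau U/\lambda_1<\bar w
\]
on that interval. By continuity, $\bar t=\infty$.

After $t_s$ we have $x=\pm2q_{ev}$, $w=\omega_e$ and $g_r=g$. The last claim follows from $\|n\|<\Phi-D-G_r<\Phi-F$.
\end{proof}

\subsection{Parameter Selection and End of the Proof of Theorem 1}

Take $\Phi>F$ close to $F$ and put $\bar\rho=\Phi/U$. The parameters $\Phi,G_r,\nu,\beta,\kappa,\mu$ will not depend on $\varepsilon$, and $\tau,h,\vartheta$ will be fixed multiples of $\sqrt S$. Then $t_s$ does not depend on $\varepsilon$, $\bar w=O(\sqrt\varepsilon)$, and \eqref{check} holds for all small $\varepsilon$. Proposition~\ref{prop} proves (a).

\emph{Law A.} With $\tau=\delta h$, the conditions \eqref{parA} read
\[
h^2=\frac{\kappa}{1+\delta}\,T_\Phi^2,\qquad 1+\kappa(1+\delta)\le\delta/\bar\rho .
\]
If $\bar\rho<1/3$, take $\kappa=1$ and $\delta=2\bar\rho/(1-\bar\rho)<1$. Then $h^2=T_\Phi^2(1-\bar\rho)/(1+\bar\rho)$. If $\bar\rho\ge1/3$, take $\delta\in(\bar\rho,1)$ and $\kappa=(\delta/\bar\rho-1)/(1+\delta)\in(0,1)$. Then $h^2\to T_\Phi^2(1-\bar\rho)/(4\bar\rho)$ as $\delta\to1$. Now $\Delta_k\ge h$, and $T_\Phi^2(1-\bar\rho)\to R_F^2$ as $\Phi\to F$. This proves (b).

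\emph{Law B.} Choose $\Phi\le U/12$ and put $m'=m+\Phi-F$. Rests last at least $h-\tau=\tau$. By \eqref{meanB} at level $m'$,
\[
\liminf_{k\to\infty}t_k^\on/k\ge\sqrt{1-54\bar\rho^2}\;T_{m'}-12\bar\rho\,T_\Phi .
\]
As $\Phi\to F$, the right side divided by $T_m$ tends to $\sqrt{1-54\rho^2}-12\rho\sqrt{m/F}$, uniformly for $m\in[\eta F,F]$. Also $\sqrt{1-54\rho^2}\ge1-54\rho^2\ge1-5\rho$ for $\rho<1/12$. This proves (c).

\emph{Law C.} Choose $\mu$ close to $U-\Phi$, then $\kappa$ as in \eqref{parC}, and then $\vartheta=\vartheta_0\sqrt S$ with $\vartheta_0$ small. The root of \eqref{restC} at level $m'$, divided by $\sqrt S$, does not depend on $S$. As $\vartheta_0\to0$ it tends to $\sqrt{2/(m'+m'^2/\mu)}$, uniformly for $m\in[\eta F,F]$. As $\Phi\to F$ and $\mu\to U-F$, this value tends uniformly to $R_m/\sqrt S$. The case $m=F$ has $m'=\Phi$, so it also covers the rests before $t_s$. This proves (d). \hfill$\square$

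\subsection{Proof of Theorem 2}

The proof compares two mirrored inputs. This is a standard way to bound worst-case accuracy; see \cite[Proposition~1]{zapf} for a sampled double integrator.

\textbf{1.} \emph{The remainder is uniformly small.} Fix an $\varepsilon$-accurate controller with $\varepsilon\le1$. Use the target as the frame in \eqref{vars}, with the sign of the quaternion chosen so that $q_0>0$ for $t\ge t_s$. Since $\|w\|\le2\Omega_{\max}$, Lemma~\ref{lem:red} gives $\|\ddot x\|\le A$ for $t\ge t_s$. The constant $A$ depends only on the data of the problem.

Taylor's formula on $[t,t+2\sqrt{\varepsilon/A}]$ gives Landau's inequality $\|\dot x(t)\|\le2\sqrt{A\varepsilon}$. Hence, for every admissible input and $t\ge t_s$,
\begin{equation}\label{low}
\ddot y=u+d-g+n,\qquad\|n\|\le\zeta:=L_1\varepsilon+\tfrac{4}{\sqrt3}L_2\sqrt{A\varepsilon}.
\end{equation}
Note that $\zeta\to0$ as $\varepsilon\to0$, independently of the controller.

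Below, targets are specified by their torque $g$. The quantity $\|J\omega_d\|$ changes at a rate of at most $\|g\|$, and $\|J\omega_d\|\le\lambda_1\Omega_d$ implies $\|\omega_d\|\le\Omega_d$.

\textbf{2.} \emph{The case $F>U$.} Keep the target stationary and $d=0$ until $t_s$. Then apply $d=De_1$ and $g=-Ge_1$ for a fixed time $t_c>0$ with $Gt_c\le\lambda_1\Omega_d$, and $d=g=0$ afterwards. The function $e_1^\tr y$ is bounded by $\lambda_3\varepsilon$, and its second derivative is at least $F-U-\zeta$ during this time. Its second difference with step $t_c/2$ gives $(F-U-\zeta)t_c^2/4\le4\lambda_3\varepsilon$, which fails for small $\varepsilon$. From now on $F<U$.

\textbf{3.} \emph{Two continuations.} Fix an admissible input up to a time $t_0\ge t_s$, with $\|J\omega_d(t_0)\|\le\lambda_1\Omega_d/2$. Let $a$ be a unit vector, $T>0$ and $T'=FT/(U-F)$. Put $\ell=m$ on $(t_0,t_0+T]$, $\ell=F$ during the next $T'$ units of time, and $\ell=0$ afterwards. Continue the input in two ways:
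\[
d^\pm=\pm\min\{\ell,D\}\,a,\qquad g^\pm=d^\pm\mp\ell a .
\]
Then $d^\pm-g^\pm=\pm\ell a$ and $\|g^\pm\|\le G$. We will only use $T=O(\sqrt\varepsilon)$, so both inputs are admissible for small $\varepsilon$.

Let $Y=a^\tr(y^+-y^-)$, so that $Y(t_0)=\dot Y(t_0)=0$. Accuracy gives $|Y|\le2\|Ja\|\varepsilon$, and weighted accuracy gives $|Y|\le2S$. Suppose that
\begin{equation}\label{same}
a^\tr u^+=a^\tr u^-\quad\text{on }(t_0,t_0+T).
\end{equation}
Take $\varepsilon$ so small that $\zeta<\min\{\eta F,D\}$. By \eqref{low},
\begin{equation}\label{Y1}
Y(t_0+T)\ge(m-\zeta)T^2,\qquad\dot Y(t_0+T)\ge2(m-\zeta)T .
\end{equation}
If $a$ is an actuator axis, then $\ddot Y\ge-2(U-F+\zeta)$ while $\ell=F$. After the further time $(m-\zeta)T/(U-F+\zeta)\le T'$, we obtain
\begin{equation}\label{Y2}
Y\ge\Big[m-\zeta+\frac{(m-\zeta)^2}{U-F+\zeta}\Big]T^2 .
\end{equation}

\textbf{4.} \emph{Forced switching.} We use Step 3 in two ways. In the weighted case, read $\Lambda_1=\Lambda_2=1$.

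(i) Let $t_0$ be the start of a rest, or of an activation of a single-pulse controller. Let $a$ be the actuator axis that minimizes $\|Ja\|$, and let $T=(1+\eta)\Lambda_1R_m$. Then $|Y|\le2\Lambda_1^2S$. For $\zeta=0$, the right side of \eqref{Y2} equals $2(1+\eta)^2\Lambda_1^2S$. So for small $\varepsilon$, uniformly in $m\in[\eta F,F]$, condition \eqref{same} must fail. If the rest or pulse lasted beyond $t_0+T$ under both continuations, then \eqref{same} would hold. Hence it ends by $t_0+T$ under one of them.

(ii) Let $t_0=t_k^\on$ for a single-pulse controller. The plane spanned by orthogonal eigenvectors for $\lambda_1$ and $\lambda_2$ contains a unit vector $a$ orthogonal to $u(t_0)$. It satisfies $\|Ja\|\le\lambda_2$, so $|Y|\le2\Lambda_2^2S$. Let $T=(1+\eta)\Lambda_2T_m$. By \eqref{Y1}, condition \eqref{same} again fails for small $\varepsilon$. But $a^\tr u=0$ until the next activation, whenever the present pulse ends. Hence $t_{k+1}^\on\le t_0+T$ under one of the continuations.

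In both cases we keep the successful continuation only up to the forced switching instant. The retained piece has level $m$. By causality, the switch occurs however the input is continued.

\textbf{5.} \emph{Construction of the input.} Start with a stationary target and $d=\min\{m,D\}e_1$. There are infinitely many activations. Otherwise $u=0$ eventually, and \eqref{low} would make $e_1^\tr y$ unbounded. Choose an activation that begins after $t_s$.

For (a), apply (i) at its end. For (b), either apply (ii) at its start, or apply (i) first to the pulse and then to the following rest, whichever gives the smaller bound. The second use of (i) is allowed because $\|J\omega_d\|=O(\sqrt\varepsilon)$ after the first. Completing the input with $d=g=0$ proves (a) and (b).

If $m\le D$, every retained piece has $g=0$, so the target stays stationary. The construction can then be repeated for every later cycle, with $d=0$ during the activations in case (a). The switching instants obtained in this way cannot accumulate. If they did, the resulting input, extended by zero, would be admissible and would cause infinitely many switches in a bounded interval. This proves (c). \hfill$\square$

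\end{document}
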